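\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
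\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\vvec}{\mathrm{vec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title{\bf The Speed Limit of the ``Consensus $+$ Projection'' Flow for Sylvester Equations over Directed and Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the ``consensus $+$ projection'' flow can solve a consistent Sylvester equation $\A\X+\X\B=\CC$ whose columns are distributed over a network. For fixed connected undirected graphs, Deng, Hong, Anderson and Shi proved that the exponential rate is non-decreasing in the coupling gain and tends to a constant $r_0$ that depends only on the data. We extend this limit formula to balanced directed switching networks with a uniform connectivity bound, with the best possible guaranteed rate at every finite gain. The ceiling itself does not extend: on the directed $n$-cycle, suitable data give a rate of at least $(n/6-\varepsilon)r_0$. We then establish the limitation that replaces it, with no assumption on connectivity or gain. Let $\rho=r_0$ for balanced networks with the root-mean-square error, and let $\rho$ be the value of an explicit semidefinite program for arbitrary networks with the largest node error. No network improves on the worst-case error curve $e^{-\rho t}$ in any convex non-decreasing running cost, and for every equation fixed weights approach that curve. Moreover, a worst-case error bound $ce^{-rt}$ forces $r\le\rho\min_{x\ge0}\frac12(1+x)(1+c^2e^{-2x})$. Both limitations follow from one differential inequality, which is sharp over the class of all equations: each of its solutions is achieved, up to an arbitrarily small uniform error, by some uniquely solvable equation on a large undirected switching network.
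\end{abstract}

\textbf{Keywords:} Distributed algorithms; Sylvester equation; directed and switching networks; convergence rate.

\section{Introduction}

Linear equations whose data are scattered over a network can be solved by letting each node enforce its own constraints while it averages its estimate with those of its neighbors \cite{mou,shi,liu}. The ``consensus $+$ projection'' flow of Shi, Anderson and Helmke \cite{shi} does this in continuous time, with a gain $K$ on the averaging term. It converges over uniformly jointly strongly connected switching digraphs. Its speed on such networks is much less understood, and \cite[Section 3.3]{shi} notes the difficulty of obtaining tight rates under switching.

Deng, Hong, Anderson and Shi \cite{deng} applied the flow to the Sylvester equation $\A\X+\X\B=\CC$, with node $i$ holding $\A$ and the $i$-th columns of $\B$ and $\CC$. Their main result \cite[Theorem 1]{deng} concerns fixed connected undirected graphs. It states that the exponential rate $r(K)$ is non-decreasing in $K$ and tends to $r_0$, the smallest positive eigenvalue of the average of the local projectors. Thus no gain and no such graph gives a rate above $r_0$. They left open the performance on directed and switching networks, and the acceleration available from optimizing the network.

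The closest later work also treats fixed undirected graphs. The monograph \cite{wang} presents the theorem of \cite{deng} in that setting. For a quantum analogue of the flow, Jiang, Ren, Wang and Shi \cite[Theorem 2]{jiang} add concavity in $K$, finite-gain bounds and the $1/K$ correction. These results concern an eigenvalue of one symmetric matrix, a description that is lost when the network is directed or switches. In the theory of diffusions, non-symmetric drifts are known to improve exponential rates at the price of a prefactor \cite{lelievre,arnold}. It is therefore not evident that any limitation survives.

In this paper, we identify the limitation that holds for all networks. Write $W(t)$ for the worst-case ratio of the error at time $t$ to the initial error. For consistent equations we obtain the following.
\begin{itemize}
\item[(i)] [Balanced networks] If a directed switching network is balanced and has connectivity at least $\gamma>0$ at all times, then $r(K)\to r_0$. We find the best rate guaranteed by $K\gamma$ and $r_0$; it is at least $r_0K\gamma/(1+K\gamma)$. However, on the directed cycle with $n\ge7$ nodes there are equations with $r(1)\ge(n/6-\varepsilon)r_0$, so both monotonicity and the ceiling fail.
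\item[(ii)] [Limitation for all networks] We show that $W(t)\ge s(\rho t)$ for some solution $s$ of a fixed differential inequality. Here $\rho=r_0$ for balanced networks and the root-mean-square error, and $\rho$ is a constant $r^\star\in[r_0,nr_0]$ for arbitrary networks and the largest node error. This yields lower bounds on convex non-decreasing running costs and on the error at each time, and a trade-off between rate and prefactor. The ceiling of \cite{deng} is the case of prefactor one.
\item[(iii)] [Attainability] The bound on running costs is sharp for every equation, and is approached by fixed weights on any strongly connected digraph. The differential inequality is sharp when the equation and its size may be chosen, even among uniquely solvable equations and undirected switching graphs. So are the other two bounds.
\end{itemize}

Section \ref{sec:problem} sets up the problem. Section \ref{sec:balanced} treats balanced networks, Section \ref{sec:arbitrary} contains the general limitation and its converse, and Section \ref{sec:conclusion} concludes. Auxiliary lemmas are collected in Appendix \ref{app:pre}, and the theorems are proved in the appendices after it.

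{\em Notation}: We write $\1$ for the all-ones vector, $\ee_i$ for a coordinate vector, $\otimes$ for the Kronecker product and $\M^\dag$ for the Moore--Penrose inverse. The operations $\col$, $\diag$ and $\vvec$ are stacking, block-diagonal assembly and columnwise vectorization. The $k$-th largest eigenvalue of a symmetric $\M$ is $\lambda_k(\M)$. The Euclidean norm and its operator norm are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $\x=\col\{\x_1,\dots,\x_n\}$ and a positive probability vector $\mu$, let $\|\x\|_\mu^2=\sum_i\mu_i\|\x_i\|^2$ and $\|\x\|_\infty=\max_i\|\x_i\|$.

\section{Problem Definition}\label{sec:problem}

This section fixes the flow, the classes of networks and the measure of speed.

\subsection{Matrix Equation and Network Flow}

Let $n\ge2$ and consider
\begin{equation}\label{eq:syl}
\A\X+\X\B=\CC,\qquad \A,\B,\CC\in\R^{n\times n}.
\end{equation}
Under the $\B$-$\CC$ Column Partition of \cite{deng}, node $i\in\V=\{1,\dots,n\}$ knows $\A$ and the columns $\B_i,\CC_i$. Hence it knows
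\[
\Hh_i=\ee_i^T\otimes\A+\B_i^T\otimes\I_n,\qquad \E_i=\{\y\in\R^{n^2}:\Hh_i\y=\CC_i\}.
\]
Put $\Hh=\col\{\Hh_1,\dots,\Hh_n\}$. The vectorized solutions of \eqref{eq:syl} form the set $\E=\cap_i\E_i$. The following is assumed throughout.

\begin{assum}
The set $\E$ is nonempty and $\Hh\ne\0$.
\end{assum}

A \emph{network} is a family of measurable, locally bounded weights $a_{ij}(t)\ge0$, $t\ge0$. It may depend on the data, but not on the initial state. Its Laplacian is given by $(\LL(t)\xi)_i=\sum_ja_{ij}(t)(\xi_i-\xi_j)$. With $\Pp_{\E_i}$ the projection onto $\E_i$ and $K>0$, the flow is
\begin{equation}\label{eq:flow}
\dot\x_i=K\sum_{j}a_{ij}(t)(\x_j-\x_i)+\Pp_{\E_i}(\x_i)-\x_i,\qquad i\in\V.
\end{equation}
The matrices $\PP_i=\Hh_i^\dag\Hh_i$ and $\J=\diag\{\PP_1,\dots,\PP_n\}$ are orthogonal projectors. For any $\y^*\in\E$, the error $\z=\x-\1\otimes\y^*$ obeys
\begin{equation}\label{eq:err}
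\dot\z=-\big(K\LL(t)\otimes\I_{n^2}+\J\big)\z.
\end{equation}

Given a positive probability vector $\mu$, the network is \emph{$\mu$-balanced} if $\mu^T\LL(t)=\0$ for all $t$. It is \emph{balanced} if this holds for the uniform $\mu$. Undirected networks ($a_{ij}=a_{ji}$) are balanced, and every fixed strongly connected network is $\mu$-balanced for some $\mu$.

Let $\Rr=\ker(\Hh)^\perp$. For any probability vector $\mu$, define
\[
\PP_\mu=\sum_i\mu_i\PP_i,\qquad r_\mu=\lambda_{\rank(\Hh)}(\PP_\mu)=\min_{\vv\in\Rr,\,\|\vv\|=1}\vv^T\PP_\mu\vv,\qquad r^\star=\max_\mu r_\mu .
\]
For positive $\mu$ we have $0<r_\mu\le1$. The uniform $\mu$ gives the constant $r_0$ of \cite{deng}, and $r_0\le r^\star\le nr_0$. Computing $r^\star$ is the semidefinite program used to choose sampling probabilities in randomized Kaczmarz methods \cite{dai,gower}.

\subsection{A Motivating Example}

Take $\A=\0$ and $0<\epsilon<1$. Let the columns of $\B$ be unit vectors that are mutually orthogonal except that $\B_1^T\B_2=1-\epsilon$. Then $\PP_i=\B_i\B_i^T\otimes\I_n$ and $r_0=\epsilon/n$. For $\mu$ proportional to $(1,1,\epsilon,\dots,\epsilon)$, we get $r_\mu=\epsilon/(2+(n-2)\epsilon)$. Setting $a_{ij}=1/\mu_i$ on the edges of a connected graph gives a $\mu$-balanced network, whose rate tends to $r_\mu$ by Theorem \ref{thm:balanced} below. For small $\epsilon$, unequal node gains alone thus improve on $r_0$ by a factor near $n/2$. One would like to know whether more elaborate networks can do better still.

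\subsection{Problem of Interest}

Let $\mathcal S=\{\1\otimes\y:\y\in\E\}$. For $\bullet=\mu$ or $\bullet=\infty$, define the \emph{worst-case error curve} and the \emph{rate} by
\[
W_\bullet(t)=\sup_{\x(0)\notin\mathcal S}\frac{\dist_\bullet(\x(t),\mathcal S)}{\dist_\bullet(\x(0),\mathcal S)},\qquad r(K)=\liminf_{t\to\infty}\frac{-\ln W_\bullet(t)}{t},
\]
where distances are taken in $\|\cdot\|_\bullet$. The rate does not depend on the norm. We write $W_0$ for $W_\mu$ with uniform $\mu$. On a fixed connected undirected graph, $r(K)$ is the smallest positive eigenvalue of $K\LL\otimes\I+\J$, and \cite[Theorem 1]{deng} gives $W_0(t)=e^{-r(K)t}\ge e^{-r_0t}$. We ask how small the error curve can be when the network is unrestricted.

\section{Balanced Networks}\label{sec:balanced}

We first examine which parts of the theorem of \cite{deng} persist without symmetry.

\subsection{Finite Gains and the High-Gain Limit}

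A $\mu$-balanced network has \emph{connectivity at least $\gamma$} if, for all $t$,
\begin{equation}\label{eq:gap}
\frac12\sum_{i,j}\mu_ia_{ij}(t)(\xi_i-\xi_j)^2\ge\gamma\sum_i\mu_i\xi_i^2\qquad\text{whenever }\mu^T\xi=0.
\end{equation}
The left side equals $\sum_i\mu_i\xi_i(\LL(t)\xi)_i$. For a fixed undirected graph and uniform $\mu$, the best $\gamma$ is the algebraic connectivity. Some $\gamma>0$ works under arbitrary switching among finitely many strongly connected $\mu$-balanced weighted digraphs.

For $\kappa>0$ and $0<\rho\le1$, let
\[
\varphi(\kappa,\rho)=\tfrac12\Big(1+\kappa-\sqrt{(1+\kappa)^2-4\kappa\rho}\Big)
\]
be the smaller root of $\lambda^2-(1+\kappa)\lambda+\kappa\rho$. The larger root lies in $[1,1+\kappa]$, so
\begin{equation}\label{eq:phi}
\frac{\kappa\rho}{1+\kappa}\le\varphi(\kappa,\rho)\le\kappa\rho .
\end{equation}
Let $r_\mu'$ be the smallest eigenvalue of $\PP_\mu$ above $r_\mu$, and put $\kappa_\mu=r_\mu(1-r_\mu)/(r_\mu'-r_\mu)$. If there is no such eigenvalue, put $\kappa_\mu=r_\mu$.

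\begin{thm}\label{thm:balanced}
Let the network be $\mu$-balanced with connectivity at least $\gamma>0$. Then every $\x_i(t)$ in \eqref{eq:flow} converges to $\Pp_\E(\sum_j\mu_j\x_j(0))$, and the following hold for all $t\ge0$.
\begin{enumerate}
\item[(i)] $W_\mu(t)\le e^{-\varphi(K\gamma,r_\mu)t}$. For every equation and every $K$, equality holds on the complete graph with $a_{ij}=\gamma\mu_j$.
\item[(ii)] $W_\mu(t)\ge e^{-r_\mu t}$ if $K\gamma\ge\kappa_\mu$.
\end{enumerate}
In particular, $r(K)\ge r_\mu K\gamma/(1+K\gamma)$ for all $K$, and $\lim_{K\to\infty}r(K)=r_\mu$.
\end{thm}

Appendix \ref{app:balanced} contains the proof.

\begin{rem}
The limit point is known for balanced networks and for fixed digraphs \cite[Theorem 5]{shi}. For local blocks of norm at most one, the undirected bounds of \cite[Theorem 2]{jiang} take the form $r(K)\ge\frac{r_0}{2}\min\{1,K\gamma/2\}$ and, when $K\gamma>r_0$, $r_0-r(K)\le1/(K\gamma-r_0)$. For the flow \eqref{eq:flow}, Theorem \ref{thm:balanced} gives $r_0-r(K)\le r_0/(1+K\gamma)$, which is stronger than both.
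\end{rem}

\subsection{Directed Cycles}

The condition on the gain in Theorem \ref{thm:balanced}(ii) cannot be dropped.

\begin{thm}\label{thm:cycle}
Let $n\ge7$ and $\varepsilon>0$. On the fixed directed cycle, where $a_{i,i+1}=1$ (indices modulo $n$) and all other weights vanish, there is a uniquely solvable equation \eqref{eq:syl} with
\[
r(1)\ge\Big(\frac n6-\varepsilon\Big)r_0 .
\]
\end{thm}

The equation is constructed in Appendix \ref{app:cycle}. The cycle is balanced, so $r(K)\to r_0$ by Theorem \ref{thm:balanced}. Hence $r(K)$ need not be monotone on balanced digraphs, and no fixed multiple of $r_0$ bounds it. A limitation that is independent of the network size must therefore involve the transient.

\section{Arbitrary Networks}\label{sec:arbitrary}

In this section, no connectivity is assumed.

\subsection{The Rate Limitation}

\begin{defn}
A function $s:[0,\infty)\to[0,1]$ is an \emph{admissible profile} if there is a function $\alpha$ such that $\alpha$ and $s^2$ are locally absolutely continuous and
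\begin{equation}\label{eq:adm}
\alpha(0)=s(0)=1,\qquad|\alpha|\le s,\qquad(s^2)'\le-2(\alpha')^2\quad\text{a.e.}
\end{equation}
\end{defn}

One may think of $s$ as the size of the error and of $\alpha$ as its component along the slowest consensus direction. Changing $\alpha$ costs energy, and communication supplies none. The basic example is $s=\alpha=e^{-\tau}$. For $c\ge1$, define
\[
\Lambda(c)=\min_{x\ge0}\tfrac12(1+x)(1+c^2e^{-2x}).
\]
Differentiation shows that
\begin{equation}\label{eq:Lambda}
\Lambda(c)=\frac{(1+x)^2}{1+2x},\qquad\text{where $x\ge0$ solves }\ \frac{e^{2x}}{1+2x}=c^2 .
\end{equation}
Thus $\Lambda(1)=1$, and $\Lambda(c)\sim\frac12\ln c$ as $c\to\infty$. We consider two settings:
\begin{itemize}
\item[(a)] the network is $\mu$-balanced for a given $\mu$, and $(W,\rho)=(W_\mu,r_\mu)$;
\item[(b)] the network is arbitrary, and $(W,\rho)=(W_\infty,r^\star)$.
\end{itemize}

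\begin{thm}\label{thm:limit}
In either setting, and for every $K>0$, there is an admissible profile $s$ with $W(t)\ge s(\rho t)$ for all $t\ge0$. Consequently, the following hold.
\begin{enumerate}
\item[(i)] For every $0<T<\infty$ and every convex non-decreasing $f:[0,\infty)\to\R$,
\[
\int_0^Tf(W(t))\,dt\ge\int_0^Tf(e^{-\rho t})\,dt .
\]
\item[(ii)] $W(t)\ge(2-\rho t)/(2+\rho t)$ for all $t\ge0$.
\item[(iii)] If $W(t)\le ce^{-rt}$ for all $t\ge0$, then $r\le\Lambda(c)\rho$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:limit}. It uses only trajectories on which all nodes start from the same guess. A fixed connected undirected graph satisfies the hypothesis of (iii) with $W=W_0$, $c=1$ and $r=r(K)$, which recovers $r(K)\le r_0$.

\subsection{Attainability}

The next theorem is the converse. Its first part holds for each equation, while the other two choose the equation.

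\begin{thm}\label{thm:sharp}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Take any equation \eqref{eq:syl}, any strongly connected digraph on $\V$, and either setting. There are constant positive weights on the arcs, $\mu$-balanced in setting (a), and a gain such that $W(t)\le e^{-\rho t}+\varepsilon$ for all $t\ge0$.
\item[(ii)] Take any admissible profile $s$. There are a size $n$, a uniquely solvable equation \eqref{eq:syl} with $r^\star=r_0$, a piecewise constant undirected network with weights in $\{0,1\}$, and a gain such that
\[
\max\{W_0(t),W_\infty(t)\}\le s(r_0t)+\varepsilon\qquad\text{for all }t\ge0 .
\]
\item[(iii)] Each of the following can be achieved, for both $W=W_0$ and $W=W_\infty$, by some equation, network and gain of the kind in (ii). Given $0<\tau_1\le2$, one can have $W(\tau_1/r_0)\le(2-\tau_1)/(2+\tau_1)+\varepsilon$. Given $c>1$ and $0<R<\Lambda(c)$, one can have $W(t)\le ce^{-Rr_0t}$ for all $t\ge0$, with a periodic network.
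\end{enumerate}
\end{thm}

Appendix \ref{app:sharp} gives the proof. The construction for (ii) stores part of the error as disagreement between groups of nodes, and keeps it moving so that the local projections barely see it. The stored part then acts as momentum for the slow consensus direction. The graphs used are disconnected at most times.

\medskip
\noindent{\bf Example.} Taking $x=1+\sqrt2$ in \eqref{eq:Lambda} gives $\Lambda(c)=2$ at $c=e^{1+\sqrt2}/(1+\sqrt2)\approx4.63$. So on a balanced network, a bound $W_0(t)\le ce^{-2r_0t}$ needs at least this prefactor, and every larger prefactor is achieved for some equation. Similarly, reaching $W_0\le\delta<1$ takes time at least $2(1-\delta)/((1+\delta)r_0)$, and suitable equations come arbitrarily close to this. Fixed undirected graphs always need at least $\ln(1/\delta)/r_0$.

\subsection{Discussions}

\subsubsection{Optimal Network Design}
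By Theorems \ref{thm:limit}(i) and \ref{thm:sharp}(i), every equation satisfies
\[
\inf_{\text{networks},\,K}\ \int_0^Tf(W_\infty(t))\,dt=\int_0^Tf(e^{-r^\star t})\,dt
\]
for all finite $T$ and all convex non-decreasing $f$. The infimum is approached on any fixed strongly connected digraph by giving the nodes large, suitably unequal gains. For these costs, and with no budget on the gain, switching and the choice of topology bring no further benefit.

\subsubsection{Other Partitions}
Theorem \ref{thm:limit}, Theorem \ref{thm:sharp}(i) and the inequalities of Theorem \ref{thm:balanced} use only that the $\E_i$ are affine subspaces with a common point. They apply equally to rectangular Sylvester equations, to the higher-resolution partition of \cite{deng}, and to the consistent linear equations of \cite{shi}.

\section{Conclusion}\label{sec:conclusion}

The ceiling $r(K)\le r_0$ fails on directed cycles, but the inequality \eqref{eq:adm} limits the ``consensus $+$ projection'' flow on every network. It gives the optimal convex running cost for each equation, and the optimal trade-off between rate and prefactor over all equations. We have not determined the best rate with a prefactor $c>1$ for a prescribed equation, nor the network size needed to approach $\Lambda(c)$.

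\bigskip
\noindent{\bf\Large Appendices}
\appendix

\section{Preliminaries}\label{app:pre}

The first lemma is the continuous-time form of a standard device, Kolmogorov's absolute probability sequences and their quadratic Lyapunov functions; see \cite{touri}. An \emph{adjoint weight} is a solution of $\dot\mu=K\LL(t)^T\mu$ whose values are probability vectors. On a $\mu$-balanced network, the constant $\mu$ is one.

\begin{lem}\label{lem:adjoint}
Every network has an adjoint weight on $[0,\infty)$. For any adjoint weight and any solution of \eqref{eq:err}, almost everywhere,
\begin{align}
\frac{d}{dt}\sum_i\mu_i\z_i&=-\sum_i\mu_i\PP_i\z_i,\label{eq:mean}\\
\frac{d}{dt}\sum_i\mu_i\|\z_i\|^2&=-K\sum_{i,j}\mu_ia_{ij}\|\z_i-\z_j\|^2-2\sum_i\mu_i\|\PP_i\z_i\|^2.\label{eq:energy}
\end{align}
In settings (a) and (b), $W$ is non-increasing and $W(0)=1$.
\end{lem}

\begin{proof}
The transition matrix $\Psi(T,t)$ of $\dot\xi=-K\LL\xi$ is row-stochastic for $t\le T$. So $\mu(t)=\Psi(T,t)^T\mu(T)$ is an adjoint weight on $[0,T]$ for any probability vector $\mu(T)$. Let $T\to\infty$ along a sequence for which $\mu(0)$ converges. The solution starting from the limit is an adjoint weight on $[0,\infty)$.

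For any numbers $\xi_i$, we have $\sum_i\dot\mu_i\xi_i=K\sum_{i,j}\mu_ia_{ij}(\xi_i-\xi_j)$. This gives \eqref{eq:mean}. It also gives \eqref{eq:energy}, since $\|\z_i\|^2-\|\z_j\|^2+2\z_i^T(\z_j-\z_i)=-\|\z_i-\z_j\|^2$. Applying \eqref{eq:energy} with $\mu(T)=\ee_i$ shows that $\|\z\|_\infty$ is non-increasing. So is $\|\z\|_\mu$ in setting (a). As $\y^*\in\E$ is arbitrary, the distances to $\mathcal S$ are non-increasing too.
\end{proof}

The next lemma is a linear instance of the high-gain reduction to blended dynamics \cite{lee}.

\begin{lem}\label{lem:gain}
In a finite-dimensional inner product space, let $\J$ and $\Pi$ be orthogonal projectors. Suppose $\mathcal L\Pi=\Pi\mathcal L=0$, and $\langle\w,\mathcal L\w\rangle\ge\gamma\|\w\|^2$ on $\ker\Pi$ with $\gamma>0$. Then
\[
\big\|e^{-t(K\mathcal L+\J)}-e^{-t\Pi\J\Pi}\Pi\big\|\le e^{-K\gamma t}+\frac{2+t}{K\gamma}.
\]
\end{lem}

\begin{proof}
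Let $\dot\z=-(K\mathcal L+\J)\z$ with $\|\z(0)\|\le1$, so that $\|\z(t)\|\le1$. For $\w=\z-\Pi\z$ we have $\frac12\frac{d}{dt}\|\w\|^2\le-K\gamma\|\w\|^2+\|\w\|$. Hence $\|\w(t)\|\le e^{-K\gamma t}+1/(K\gamma)$. Also $\frac{d}{dt}\Pi\z=-\Pi\J\Pi\z-\Pi\J\w$, so $\|\Pi\z(t)-e^{-t\Pi\J\Pi}\Pi\z(0)\|\le\int_0^t\|\w\|\le(1+t)/(K\gamma)$.
\end{proof}

\begin{lem}\label{lem:uniform}
Let $W^{K}:[0,\infty)\to[0,1]$, $K>0$, be non-increasing functions. Let $G\ge0$ be continuous and non-increasing with $G(0)\ge1$. If $\limsup_{K\to\infty}W^K\le G$ on a dense set, then for each $\varepsilon>0$ we have $W^K\le G+\varepsilon$ on $[0,\infty)$ for all large $K$.
\end{lem}

\begin{proof}
Finitely many points of the dense set cut $[0,\infty)$ into intervals on which $G$ drops by at most $\varepsilon/2$. Take $K$ so large that $W^K\le G+\varepsilon/2$ at these points, and use monotonicity.
\end{proof}

Finally, pairwise averaging can almost exchange the values of two groups, as in a countercurrent heat exchanger. The following protocol, with the sharp asymptotic error, is in Czartowski, de Oliveira Junior and Korzekwa \cite[Lemma 1]{cz}. We prove the weaker bound that we need.

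\begin{lem}\label{lem:swap}
Let two groups of $m$ nodes hold the common values $\y$ and $\y'$, respectively. For $(k,l)\in\{1,\dots,m\}^2$ in lexicographic order, average node $k$ of the first group with node $l$ of the second. Then average within each group. The groups end with $\eta\y+(1-\eta)\y'$ and $(1-\eta)\y+\eta\y'$, where $0\le\eta\le\sqrt{8/m}$.
\end{lem}

\begin{proof}
The operations are linear and preserve constants and sums, so it suffices to bound $\eta$ for $\y=1$, $\y'=0$. The value $c_{k,l}$ produced at step $(k,l)$ satisfies $c_{k,l}=(c_{k,l-1}+c_{k-1,l})/2$, with $c_{k,0}=1$ and $c_{0,l}=0$. So $c_{k,m}$ is the probability that a fair coin shows $m$ heads before $k$ tails, that is, at least $m$ heads in $m+k-1$ tosses. Chebyshev's inequality gives $c_{k,m}\le2m/(m-k+1)^2$. Therefore $\eta=\frac1m\sum_kc_{k,m}\le\frac1m\int_0^\infty\min\{1,2m/x^2\}\,dx=\sqrt{8/m}$.
\end{proof}

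\section{Proof of Theorem \ref{thm:balanced}}\label{app:balanced}

\subsection{Key Lemma}

The following estimate rests on the classical geometry of two subspaces \cite{halmos}.

\begin{lem}\label{lem:two}
Let $\J$ be an orthogonal projector, $\uu\perp\w$, and $\|\J\uu\|^2\ge\rho\|\uu\|^2$ with $0<\rho\le1$. Then for $\kappa>0$,
\[
\kappa\|\w\|^2+\|\J(\uu+\w)\|^2\ge\varphi(\kappa,\rho)\|\uu+\w\|^2 .
\]
\end{lem}

\begin{proof}
If $\sqrt\rho\|\uu\|\le\sqrt{1-\rho}\|\w\|$, then $\|\w\|^2\ge\rho\|\uu+\w\|^2$, and \eqref{eq:phi} gives the claim. Otherwise $\uu\ne\0$, and $\p=\J\uu/\|\J\uu\|$ satisfies $\langle\p,\uu\rangle\ge\sqrt\rho\|\uu\|$. By Bessel's inequality, $|\langle\p,\w\rangle|\le\sqrt{1-\rho}\|\w\|$. Since $\|\J(\uu+\w)\|\ge\langle\p,\uu+\w\rangle$, the left side of the claim is at least
\[
\kappa\|\w\|^2+\big(\sqrt\rho\|\uu\|-\sqrt{1-\rho}\|\w\|\big)^2 .
\]
This quadratic form in $(\|\uu\|,\|\w\|)$ has trace $1+\kappa$ and determinant $\kappa\rho$. Its smaller eigenvalue is $\varphi(\kappa,\rho)$.
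\end{proof}

\subsection{Proof of Theorem \ref{thm:balanced}}

We use the inner product of $\|\cdot\|_\mu$. Put $\kappa=K\gamma$, $\mathcal L=\LL(t)\otimes\I$, $\M=K\mathcal L+\J$, $\bar\z=\sum_i\mu_i\z_i$ and $\Pi\z=\1\otimes\bar\z$. Then $\J$ and $\Pi$ are orthogonal projectors, $\mathcal L\Pi=\Pi\mathcal L=0$, and by \eqref{eq:gap},
\begin{equation}\label{eq:form}
\langle\z,\M\z\rangle\ge\kappa\|\z-\Pi\z\|_\mu^2+\|\J\z\|_\mu^2,\qquad\|\J\Pi\z\|_\mu^2=\bar\z^T\PP_\mu\bar\z .
\end{equation}
Choose $\y^*=\Pp_\E(\sum_i\mu_i\x_i(0))$. Then $\bar\z(0)\in\Rr$, and $\bar\z(t)\in\Rr$ for all $t$ by \eqref{eq:mean}. Hence $\dist_\mu(\x(t),\mathcal S)=\|\z(t)\|_\mu$.

\medskip\noindent(i) By \eqref{eq:form} and Lemma \ref{lem:two}, $\frac{d}{dt}\|\z\|_\mu^2\le-2\varphi(\kappa,r_\mu)\|\z\|_\mu^2$. This proves the convergence and the bound.

On the complete graph, $\M=\kappa(\I-\Pi)+\J$ is self-adjoint with kernel $\1\otimes\ker(\Hh)$. So it suffices to show that $\varphi(\kappa,r_\mu)$ is an eigenvalue. Let $\uu=\1\otimes\vv$, where $\vv$ is a unit eigenvector of $\PP_\mu$ for $r_\mu$. If $r_\mu<1$, then $\uu$ and $\J\uu$ are independent, and
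\[
\M\uu=\J\uu,\qquad\M\J\uu=(1+\kappa)\J\uu-\kappa r_\mu\uu .
\]
On their span, $\M$ has characteristic polynomial $\lambda^2-(1+\kappa)\lambda+\kappa r_\mu$, as required. If $r_\mu=1$, then every $\PP_i$ is the projector onto $\Rr$, and $\dim\Rr\le n<n^2$. Both $1$ and $\kappa$ are then eigenvalues, and $\varphi(\kappa,1)=\min\{1,\kappa\}$.

\medskip\noindent(ii) Start from $\z(0)=\uu$. Write $\z=\z^{(1)}+\z^{(2)}$, where $\z^{(1)}$ is the orthogonal projection of $\z$ onto $\1\otimes\ker(\PP_\mu-r_\mu\I)$. We claim that
\begin{equation}\label{eq:rest}
\langle\z^{(2)},\M\z^{(2)}\rangle\ge r_\mu\|\z^{(2)}\|_\mu^2 .
\end{equation}
If $r_\mu'$ does not exist, then $\Pi\z^{(2)}=\0$, and \eqref{eq:rest} follows from \eqref{eq:form} and $\kappa\ge r_\mu$. Otherwise Lemma \ref{lem:two} applies to $\z^{(2)}$ with $\rho=r_\mu'$. The condition $\kappa\ge\kappa_\mu$ says that $\lambda^2-(1+\kappa)\lambda+\kappa r_\mu'\ge0$ at $\lambda=r_\mu<1$. Hence $\varphi(\kappa,r_\mu')\ge r_\mu$, which gives \eqref{eq:rest}.

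We finish with an invariant cone argument. Let $F=\|\z^{(1)}\|_\mu^2-\|\z^{(2)}\|_\mu^2$. Both $\langle\z^{(1)},\M\z^{(2)}\rangle$ and $\langle\z^{(2)},\M\z^{(1)}\rangle$ equal $\langle\z^{(1)},\J\z^{(2)}\rangle$, so they cancel in $\dot F$:
\[
\dot F=-2r_\mu\|\z^{(1)}\|_\mu^2+2\langle\z^{(2)},\M\z^{(2)}\rangle\ge-2r_\mu F .
\]
Thus $\|\z(t)\|_\mu^2\ge F(t)\ge e^{-2r_\mu t}$. The statements on $r(K)$ follow from (i), (ii) and \eqref{eq:phi}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}

Here $K=1$ and $(\LL\xi)_i=\xi_i-\xi_{i+1}$. The subspace $\1^\perp$ is invariant under $\LL$, and the eigenvalues of the restriction $\LL_\perp$ have positive real parts.

\medskip\noindent{\bf Step 1:} We find a basis of $\1^\perp$ in which the bilinear form of $\I+\LL_\perp^{-1}$ is triangular. Let $\Y$ be the $n\times n$ upper triangular matrix with $2$ on the diagonal and $1$ everywhere above it. For $\y\perp\1$, the vector $(\Y-\I)\y$ of tail sums satisfies $\LL(\Y-\I)\y=\y$. It therefore differs from $\LL_\perp^{-1}\y$ by a multiple of $\1$, and
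\begin{equation}\label{eq:Y}
\x^T(\I+\LL_\perp^{-1})\y=\x^T\Y\y\qquad\text{for }\x,\y\in\1^\perp .
\end{equation}
Let $\w=(\ee_{n-2}+\ee_{n-1}+\ee_n)/3$, and $\q_k=\ee_k-\w\in\1^\perp$ for $k\le n-3$. Since $\Y+\Y^T=3\I+\1\1^T$, we have $\w^T\Y\w=1$. Also $\ee_k^T\Y\w=1$ and $\w^T\Y\ee_k=0$. Hence $\q_k^T\Y\q_l=\Y_{kl}$ for $k,l\le n-3$.

For $k=n-2,n-1$ in turn, choose a nonzero $\q_k\in\1^\perp$ with $\q_k^T\Y\q_l=0$ for all $l<k$. This imposes at most $n-2$ conditions in dimension $n-1$. Scale it so that $\q_k^T\Y\q_k=2$. For $\Q=[\q_1,\dots,\q_{n-1}]$, the matrix $\Q^T\Y\Q$ is upper triangular with diagonal entries $2$. In particular, the columns of $\Q$ form a basis of $\1^\perp$. The leading block of $\Q^T\Q$ is $\I_{n-3}+\frac13\1\1^T$, so $\lambda_1(\Q^T\Q)\ge n/3$.

\medskip\noindent{\bf Step 2:} We define the equation. Let $\D=\Q(\Q^T\Q)^{-1}$, and let $\mathbf b_i^T$ be the $i$-th row of $\sqrt n\,\D$. For $\delta>0$, take $\A=\0$, any $\CC$, and
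\[
\B_i=\col\{1,\delta\mathbf b_i\}\big/\sqrt{1+\delta^2\|\mathbf b_i\|^2}.
\]
Since $[\1,\D]$ is invertible, so is $\B$, and the solution is unique. We have $\PP_i=\B_i\B_i^T\otimes\I_n$. Testing $\frac1n\sum_i\B_i\B_i^T$ on vectors with first entry zero gives
\begin{equation}\label{eq:r0}
r_0\le\delta^2\lambda_{n-1}(\D^T\D)=\delta^2/\lambda_1(\Q^T\Q)\le3\delta^2/n .
\end{equation}

\medskip\noindent{\bf Step 3:} We compute the rate as $\delta\to0$. It is the smallest real part of an eigenvalue of $\M=\LL\otimes\I_n+\diag\{\B_i\B_i^T\}$. Write the $i$-th block of a vector as $\col\{\xi_i,\eta/\sqrt n+\zeta_i\}$, with $\xi_i\in\R$, $\eta,\zeta_i\in\R^{n-1}$ and $\sum_i\zeta_i=\0$. For the orthogonal splitting into $\eta$ and $(\xi,\zeta)$, the blocks of $\M$ are
\begin{gather*}
\M_{11}=\delta^2\D^T\D+O(\delta^4),\qquad\M_{21}=\M_{12}^T=\delta\,\col\{\D,\0\}+O(\delta^2),\\
\M_{22}=\diag\{\I+\LL,\ \LL_\perp\otimes\I_{n-1}\}+O(\delta).
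\end{gather*}
The Schur complement of $\M_{22}$ is $\delta^2\D^T\F\D+O(\delta^3)$, where $\F=\I-(\I+\LL)^{-1}$. On $\1^\perp$, the inverse of $\F$ is $\I+\LL_\perp^{-1}$. Moreover, $\D\Q^T$ is the projector onto $\1^\perp$ and $\D^T\Q=\I$. So \eqref{eq:Y} gives $(\D^T\F\D)^{-1}=\Q^T\Y\Q$. By block inversion,
\[
\delta^2\M^{-1}\to\diag\{\Q^T\Y\Q,\0\}.
\]
Hence $n-1$ eigenvalues of $\M$ equal $\delta^2(\frac12+o(1))$. The others converge to the eigenvalues of $\lim\M_{22}$, which have positive real parts. Thus $r(1)=\delta^2(\frac12+o(1))$, and \eqref{eq:r0} gives $r(1)/r_0\ge n/6-o(1)$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\noindent{\bf Step 1:} We find a matrix $\VV$ with columns in $\Rr$ and $\|\VV\|_F=1$, and an adjoint weight, such that
\begin{equation}\label{eq:slow}
\sum_i\mu_i(t)\|\PP_i\VV\|_F^2\le\rho\qquad\text{for all }t\ge0 .
\end{equation}
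In setting (a), take the constant $\mu$ and a unit eigenvector of $\PP_\mu$ for $r_\mu$. In setting (b), let $\Omega$ range over the positive semidefinite matrices with trace one and range in $\Rr$. The minimax theorem for bilinear functions on compact convex sets gives
\[
r^\star=\max_\mu\min_\Omega\sum_i\mu_i\tr(\Omega\PP_i)=\min_\Omega\max_i\tr(\Omega\PP_i).
\]
Let $\VV=\Omega^{1/2}$ for a minimizer. Then $\|\PP_i\VV\|_F^2\le r^\star$ for every $i$, so \eqref{eq:slow} holds for the adjoint weight of Lemma \ref{lem:adjoint}.

\medskip\noindent{\bf Step 2:} We construct the profile. For each column $\vv$ of $\VV$, solve \eqref{eq:err} from $\1\otimes\vv$. Collect the states of node $i$ as the columns of $\Z_i(t)$, so that $\Z_i(0)=\VV$. Define
\[
\alpha(\rho t)=\sum_i\mu_i(t)\tr(\VV^T\Z_i(t)),\qquad s(\rho t)^2=\sum_i\mu_i(t)\|\Z_i(t)\|_F^2 .
\]
Then $\alpha(0)=s(0)=1$, and $|\alpha|\le s$ by the Cauchy--Schwarz inequality. Put $d=\sum_i\mu_i\|\PP_i\Z_i\|_F^2$. Since $\PP_i=\PP_i^T\PP_i$, \eqref{eq:mean}, \eqref{eq:energy} and \eqref{eq:slow} give
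\[
\rho|\alpha'|=\Big|\sum_i\mu_i\tr\big((\PP_i\VV)^T\PP_i\Z_i\big)\Big|\le\sqrt{\rho d},\qquad\rho(s^2)'\le-2d .
\]
Hence \eqref{eq:adm} holds. On each of these trajectories all node errors stay in $\Rr$, so the distance to $\mathcal S$ is the norm of the error. In both settings it follows that $\sum_i\mu_i(t)\|\z_i(t)\|^2\le W(t)^2\|\vv\|^2$. Summing over the columns gives $s(\rho t)\le W(t)$.

\medskip\noindent{\bf Step 3:} We deduce the three bounds from \eqref{eq:adm}.

\smallskip\noindent(i) While $s>0$, we have $(2\alpha-s)'\ge2\alpha'+(\alpha')^2/s\ge-s$. Therefore
\[
s(\tau)\ge2\alpha(\tau)-s(\tau)\ge1-\int_0^\tau s .
\]
If $s$ reaches zero it stays there, and the inequality persists by continuity. So $I(\tau)=\int_0^\tau s$ satisfies $I'+I\ge1$, whence
\begin{equation}\label{eq:major}
\int_0^\tau\big(s(u)-e^{-u}\big)\,du\ge0\qquad\text{for all }\tau\ge0 .
\end{equation}
We conclude by the usual majorization argument. Let $\psi(\tau)$ be the right derivative of $f$ at $e^{-\tau}$. It is bounded, non-negative and non-increasing, so each set $\{\psi>\lambda\}$ is an initial interval. By convexity and \eqref{eq:major},
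\[
\int_0^{\rho T}\big(f(s)-f(e^{-\tau})\big)d\tau\ge\int_0^{\rho T}\psi\,(s-e^{-\tau})\,d\tau=\int_0^\infty\!\!\int_{\{\psi>\lambda\}\cap[0,\rho T]}(s-e^{-\tau})\,d\tau\,d\lambda\ge0 .
\]
Since $f(W(t))\ge f(s(\rho t))$, this proves (i).

\smallskip\noindent(ii) We have $(1-s(\tau))^2\le(1-\alpha(\tau))^2\le\tau\int_0^\tau(\alpha')^2\le\frac\tau2(1-s(\tau)^2)$. Thus $1-s\le\frac\tau2(1+s)$, which is the claim.

\smallskip\noindent(iii) We may assume $R=r/\rho>0$. Then $|\alpha|\le s\le ce^{-R\tau}$, so $\int_0^\infty|\alpha'|\ge1$. For $x\ge0$, put $\omega(\tau)=\max\{1,e^{R\tau-x}\}$. Integration by parts gives
\[
\int_0^\infty\omega(\alpha')^2\le-\frac12\int_0^\infty\omega(s^2)'=\frac12+\frac12\int_{x/R}^\infty\omega's^2\le\frac12(1+c^2e^{-2x}).
\]
Also $\int_0^\infty1/\omega=(1+x)/R$. By the Cauchy--Schwarz inequality, $1\le(1+x)(1+c^2e^{-2x})/(2R)$. Minimizing over $x$ completes the proof. \hfill$\Box$

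\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection{Key Lemma}

For $N\ge4$, let $\nu=N^{-3/4}$ and index coordinates by $\mathbb Z_N$. Let $\Sigma$ be the real symmetric circulant matrix with eigenvalue $\nu^2$ at frequency $0$, eigenvalue $1/4$ at frequencies $\pm1$, and eigenvalue $(1/2-\nu^2)/(N-3)$ at the other frequencies. Its trace is one. The eigenvalue $\nu^2\le1/(2N)$ belongs to $\vv=\1/\sqrt N$, and all others are at least $1/(2N)$. Put $\p_g=\sqrt N\,\Sigma^{1/2}\ee_g$, and let $\U\ee_g=\ee_{g+1}$. Then
\begin{equation}\label{eq:frame}
\|\p_g\|=1,\quad\vv^T\p_g=\nu,\quad\p_{g+1}=\U\p_g,\quad\frac1N\sum_g\p_g=\nu\vv,\quad\frac1N\sum_g\p_g\p_g^T=\Sigma .
\end{equation}
We first show that a single vector, exposed to these projectors in a suitable order, can follow any admissible profile.

\begin{lem}\label{lem:path}
Let $s$ be admissible and $T,\delta>0$. For all large $N$, there is a piecewise constant $g:[0,T/\nu^2]\to\mathbb Z_N$ with finitely many jumps such that the solution of
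\[
\dot\y=-\p_{g(t)}\p_{g(t)}^T\y,\qquad\y(0)=\vv,
\]
satisfies $\|\y(t)\|\le s(\nu^2t)+3\delta$ on $[0,T/\nu^2]$.
\end{lem}

\begin{proof}
{\bf Step 1:} We smooth the profile. For $h\in L^2[0,T]$, put $\tilde\alpha=1-\int_0^\tau h$ and $\tilde q=1-2\int_0^\tau h^2$. We claim that some nonzero polynomial $h$ satisfies
\begin{equation}\label{eq:smooth}
\tilde q\le s^2+\delta^2,\qquad\delta^2+\tilde q-\tilde\alpha^2>0\qquad\text{on }[0,T].
\end{equation}
Cut $[0,T]$ into intervals of length $\ell$. On each one, let $\chi_1$ and $\chi_2$ be the means of $-\alpha'$ and $-(s^2)'/2$. Then $\chi_1^2\le\chi_2$ by \eqref{eq:adm}. Give $h$ the values $\chi_1\pm\sqrt{\chi_2-\chi_1^2}$ on the two halves of the interval. Now $(\tilde\alpha,\tilde q)=(\alpha,s^2)$ at the grid points. Between them, $\tilde q$ is monotone and $\tilde\alpha$ varies by at most $\sqrt{\ell/2}$. So $(\tilde\alpha,\tilde q)\to(\alpha,s^2)$ uniformly as $\ell\to0$. As $\alpha^2\le s^2$, both inequalities in \eqref{eq:smooth} hold strictly for small $\ell$. They survive a close $L^2$ approximation of $h$ by a nonzero polynomial.

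Fix this polynomial and put $b=(\delta^2+\tilde q-\tilde\alpha^2)^{1/2}$. This function is smooth and positive, with
\begin{equation}\label{eq:b}
b(0)=\delta,\qquad bb'=h(\tilde\alpha-h).
\end{equation}
The constants in $O(\cdot)$ below depend on $h,T,\delta$, but not on $N$.

\medskip\noindent{\bf Step 2:} We build periodic correctors. For $\theta\in\R$, let $\p(\theta)=\p_{\lfloor N\theta\rfloor}$ and $\Gamma_0(\theta)=\p(\theta)-\nu\vv$. By \eqref{eq:frame}, $\Gamma_0$ has period one and mean zero. Let $\Gamma_1$ be its mean-zero primitive, and $\Gamma_2$ that of $\Gamma_1$. Each $\Gamma_k$ is orthogonal to $\vv$, has norm at most one, and satisfies $\Gamma_k(\theta+1/N)=\U\Gamma_k(\theta)$.

Thus $\|\Gamma_1\|^2$, $\Gamma_0^T\Gamma_1$ and $\Gamma_0^T\Gamma_2$ have period $1/N$, and they are $2$-Lipschitz on $[0,1/N)$. With $\sigma^2=\int_0^1\|\Gamma_1\|^2$, integration by parts shows that their means are $\sigma^2$, $0$ and $-\sigma^2$. Hence, uniformly in $\theta$,
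\begin{equation}\label{eq:Gamma}
\|\Gamma_1\|^2=\sigma^2+O(1/N),\qquad\Gamma_0^T\Gamma_1=O(1/N),\qquad\Gamma_0^T\Gamma_2=-\sigma^2+O(1/N).
\end{equation}
The unit vector $\mathbf f=(e^{2\pi\mathrm ig/N})_g/\sqrt N$ satisfies $\mathbf f^T\Gamma_0(\theta)=\frac12e^{2\pi\mathrm i\theta}+O(1/N)$. Therefore $|\mathbf f^T\Gamma_1|=1/(4\pi)+O(1/N)$, and $\sigma$ is bounded away from zero for large $N$.

\medskip\noindent{\bf Step 3:} We write down an approximate solution. Evaluate $h,\tilde\alpha,\tilde q,b$ at $\tau=\nu^2t$, and define
\[
\dot\theta=-\frac{\nu\sigma h}{b},\qquad\theta(0)=0,\qquad g(t)=\lfloor N\theta(t)\rfloor\bmod N .
\]
As $h$ has finitely many zeros, $\theta$ is piecewise strictly monotone and $g$ has finitely many jumps. Let
\[
\tilde\y=\tilde\alpha\,\vv+\frac b\sigma\,\Gamma_1(\theta)+\nu\,\frac{\tilde\alpha-h}{\sigma^2}\,\Gamma_2(\theta).
\]
Between the jumps, differentiation and \eqref{eq:b} give
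\[
\dot{\tilde\y}=-\nu^2h\vv-\nu h\Gamma_0+\frac{\nu^2}{\sigma}\Big(b'-\frac{h(\tilde\alpha-h)}{b}\Big)\Gamma_1+O(\nu^3)=-\nu h\,\p(\theta)+O(\nu^3).
\]
By \eqref{eq:Gamma} and $1/N\le\nu$,
\[
\p(\theta)^T\tilde\y=\nu h+O(1/N),\qquad\|\tilde\y\|^2=\tilde q+\delta^2+O(\nu),\qquad\|\tilde\y(0)-\vv\|=\delta+O(\nu).
\]

\medskip\noindent{\bf Step 4:} We compare it with the true solution. The difference $\Delta=\y-\tilde\y$ is $O(1)$, since $\|\y\|\le1$. It obeys $\dot\Delta=-\p\,(\p^T\Delta+O(1/N))+O(\nu^3)$. Completing the square gives
\[
\frac{d}{dt}\|\Delta\|^2\le-2(\p^T\Delta)^2+|\p^T\Delta|\,O(1/N)+O(\nu^3)\le O(N^{-2}+\nu^3).
\]
Integrating over a time at most $T/\nu^2=TN^{3/2}$, we get $\|\Delta\|^2\le\delta^2+O(N^{-1/2})$. With \eqref{eq:smooth}, this yields $\|\y(t)\|\le s(\nu^2t)+(\sqrt2+1)\delta+o(1)$ uniformly in $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent(i) With unit weights, the Laplacian of the digraph has a positive left null vector $w$. For a positive probability vector $\mu$, multiplying row $i$ by $w_i/\mu_i$ gives a $\mu$-balanced network with positive connectivity.

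In setting (a), Theorem \ref{thm:balanced}(i) gives $\limsup_{K\to\infty}W_\mu(t)\le e^{-r_\mu t}$, and Lemma \ref{lem:uniform} applies. In setting (b), $r_\mu$ is continuous in $\mu$, so we can choose a positive $\mu$ with $e^{-r_\mu t}\le e^{-r^\star t}+\varepsilon/2$ for all $t$. By Lemma \ref{lem:gain}, for $t>0$ the transition matrix of \eqref{eq:err} tends to $(\1\mu^T)\otimes e^{-t\PP_\mu}$. This matrix sends the unit ball of $\|\cdot\|_\infty$ to within $e^{-r_\mu t}$ of $\1\otimes\ker(\Hh)$. Hence $\limsup_{K\to\infty}W_\infty(t)\le e^{-r_\mu t}$, and Lemma \ref{lem:uniform} applies again.

\medskip\noindent(ii) The parameters are chosen in the order $T,N,m,K$. Let $\delta=\varepsilon/8$. The profile $s$ is non-increasing and uniformly continuous. Choose $T>0$ with $s(T)\le\inf s+\delta$. Then choose $N$ so large that Lemma \ref{lem:path} applies, that $e^{-N^{1/4}/2}\le\delta$, and that $s$ varies by at most $\delta$ on intervals of length $N^{-1/4}$. Let $g(\cdot)$ and $\y(\cdot)$ be as in that lemma.

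\medskip\noindent{\bf Step 1:} We define the equation. Let $n=Nm$ and label the nodes $(g,k)$, with \emph{group} $g\in\mathbb Z_N$ and $1\le k\le m$. Take $\A=\0$, $\B=\sqrt N\,\Sigma^{1/2}\otimes\I_m$ and any $\CC$. The solution is unique, and
\[
\PP_{(g,k)}=\p_g\p_g^T\otimes\ee_k\ee_k^T\otimes\I_n .
\]
The average over group $g$ is $\frac1m\p_g\p_g^T\otimes\I_{mn}$. The average over all nodes is $\frac1m\Sigma\otimes\I_{mn}$, so $r_0=\nu^2/m$. For any $\mu$, some $k$ has $\sum_g\mu_{(g,k)}\le1/m$, and the test vector $\vv\otimes\ee_k\otimes\ee_1$ shows $r_\mu\le\nu^2/m$. Thus $r^\star=r_0$.

\medskip\noindent{\bf Step 2:} We list the operations available as $K\to\infty$. For a fixed undirected graph, Lemma \ref{lem:gain} applies with $\Pi$ the averaging over connected components. It gives the following limits of transition matrices, all non-expansive in $\|\cdot\|_\infty$.
\begin{itemize}
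\item The complete graph, held for a time $mt$, averages all errors and applies $e^{-t\Sigma}\otimes\I_{mn}$.
\item The union of the $N$ cliques on the groups, held for a time $mt$, averages within each group $g$ and applies $e^{-t\p_g\p_g^T}\otimes\I_{mn}$ there.
\item Any undirected graph, held for a time $K^{-1/2}$, averages over its components.
\end{itemize}

\noindent{\bf Step 3:} We arrange these limit operations. Suppose $\frac1n\sum_i\|\z_i(0)\|^2\le1$, which includes the case $\|\z(0)\|_\infty\le1$. Use the complete graph until $t_0=mN^{5/4}$. Then $r_0t_0=N^{-1/4}$, and all nodes hold the same vector, within $e^{-N^{1/4}/2}\le\delta$ of $\vv\otimes\xi$ for some $\|\xi\|\le1$.

From $t_0$ to $t_0+mT/\nu^2$, use the union of cliques. Suppose first that, whenever $g(t)$ jumps by some amount, the contents of the groups are cyclically shifted by that amount at time $t_0+mt$. Starting from $\vv\otimes\xi$ in every group, \eqref{eq:frame} and $\U\vv=\vv$ show that group $g(t)+l$ holds $\U^l\y(t)\otimes\xi$ at time $t_0+mt$. By Lemma \ref{lem:path}, its norm is at most $s(\nu^2t)+3\delta$.

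These shifts are products of transpositions of groups, whose total number $M$ does not depend on $m$. Replace each transposition by the protocol of Lemma \ref{lem:swap}. On states that are constant on groups and have $\|\z\|_\infty\le1$, this changes the outcome by at most $2\sqrt{8/m}$. Fix $m$ with $2M\sqrt{8/m}\le\delta$. By non-expansiveness, the resulting sequence of limit operations gives
\[
\|\z(t_0+mt)\|_\infty\le s(\nu^2t)+5\delta,\qquad0\le t\le T/\nu^2 .
\]

\noindent{\bf Step 4:} We pass to a finite gain. Carry out each of the finitely many averaging steps by holding a single edge, or the union of cliques, for a time $K^{-1/2}$. Take this time from the clique interval that follows; a jump of $g$ at the final instant is ignored. Use the complete graph after the schedule ends. By Lemma \ref{lem:gain}, the transition matrix tends to that of Step 3 as $K\to\infty$, at all but finitely many times of the schedule. Both $W_0$ and $W_\infty$ are non-increasing by Lemma \ref{lem:adjoint}. So Lemma \ref{lem:uniform} applies to each of them with
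\[
G(t)=s\big(\min\{T,\ r_0\max\{t-t_0,0\}\}\big)+5\delta\le s(r_0t)+7\delta .
\]
For large $K$, both are at most $s(r_0t)+8\delta$. This proves (ii).

\medskip\noindent(iii) For the first claim, let $h=2/(2+\tau_1)$. Put $\alpha=1-h\tau$ and $s^2=1-2h^2\tau$ on $[0,\tau_1]$, and keep both constant afterwards. At $\tau_1$, both $\alpha$ and $s$ equal $(2-\tau_1)/(2+\tau_1)$. Since $s$ is concave on $[0,\tau_1]$, we have $0\le\alpha\le s$. So $s$ is admissible, and (ii) applies.

For the second claim, write $\Lambda=\Lambda(c)\ge1$ and take $x$ from \eqref{eq:Lambda}. Put
\[
h(\tau)=\frac{1+x}{1+2x}\min\{1,e^{x-\Lambda\tau}\},\qquad\alpha(\tau)=\int_\tau^\infty h,\qquad s(\tau)^2=2\int_\tau^\infty h^2 .
\]
By \eqref{eq:Lambda}, $\alpha(0)=s(0)=1$. For $\tau\ge x/\Lambda$, we have $s=ce^{-\Lambda\tau}$ and $\alpha=s/\sqrt\Lambda\le s$. On $[0,x/\Lambda]$, $\alpha$ is affine and $s$ is concave, so $\alpha\le s$ there too. On that interval $s^2$ is a tangent line of the convex function $c^2e^{-2\Lambda\tau}$. Thus $s$ is admissible and $s\le ce^{-\Lambda\tau}$ everywhere.

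Choose $T$ with $ce^{-\Lambda T}<e^{-RT}$. Since $c>1$ and $R<\Lambda$, for small $\varepsilon'>0$ we have
\[
ce^{-\Lambda T}+\varepsilon'\le e^{-RT},\qquad\min\{1,ce^{-\Lambda\tau}+\varepsilon'\}\le ce^{-R\tau}\quad\text{on }[0,T].
\]
Apply (ii) with $\varepsilon'$, and repeat the network on $[0,T/r_0)$ periodically. The solution is unique, so $W$ is an operator norm of the transition matrix. Hence for $0\le t\le T/r_0$ and $k=0,1,\dots$,
\[
W(t+kT/r_0)\le W(t)\,W(T/r_0)^k\le ce^{-R(r_0t+kT)} .
\]
This completes the proof. \hfill$\Box$

\end{document}
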